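\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dd}{\mathcal D}
\newcommand{\Aa}{\mathcal A}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Copt}{C_{\rm opt}}
\newcommand{\SC}[1]{{\rm(SC$_{#1}$)}}
\newcommand{\para}[1]{\medskip\noindent{\bf #1}~}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Img}{Im}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Optimal Stability Constants for Analysis Decomposable Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

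\begin{abstract}
We study the best constant $C$ in the bound $\|x^\star-x_0\|\le C\varepsilon$ for inverse problems regularized by an analysis decomposable prior, under arbitrary noise of norm at most $\varepsilon$. We first sharpen the bound of Fadili, Peyr\'e, Vaiter, Deledalle and Salmon for every operator. We then consider Gaussian operators in the proportional regime, with $\gamma N$ more measurements than the exact recovery threshold in $\RR^N$. There, the earlier constant and all descent cone bounds are at least of order $\gamma^{-1}$. We prove that the best constant has order exactly $\gamma^{-1/2}$ for the group-Lasso, the nuclear norm and the isotropic total variation, exactly $\gamma^{-2/3}$ for the $\ell_1$ norm, and at most $\gamma^{-3/4}$ for every semi-norm. The upper bounds hold simultaneously for all noise vectors, noise levels and regularization parameters.
\end{abstract}

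\section{Introduction}
\subsection{Problem statement}
Let $\Phi:\RR^N\to\RR^M$ be linear and let $y=\Phi x_0+w$ with $\|w\|\le\varepsilon$, where $\|\cdot\|$ is the Euclidean norm. The noise $w$ may depend on $\Phi$. The vector $x_0$ is estimated by
\begin{equation}\label{eq:P}
x^\star\in\operatorname*{Argmin}_{x\in\RR^N}\ \tfrac12\|y-\Phi x\|^2+\lambda R(x),\qquad R(x)=\|L^*x\|_\Aa ,
\end{equation}
with $\lambda>0$ and $L:\RR^P\to\RR^N$ linear. We write $\Pi_V$ for the projection onto a closed convex set $V$. For a subspace $V$ we put $\alpha_V=\Pi_V\alpha$ and $L_V^*=\Pi_VL^*$. The dual of the norm $\|\cdot\|_\Aa$ is $\|\cdot\|_\Aa^*$.

\begin{defn}[\cite{CR,FPVDS}]
The norm $\|\cdot\|_\Aa$ is decomposable at $L^*x_0$ if, for some subspace $T$ with complement $S=T^\perp$ and some $e\in T$, its subdifferential at $L^*x_0$ is $e+B_S$, where $B_S=\{v\in S:\|v\|_\Aa^*\le1\}$, and $\|z\|_\Aa=\max_{v\in B_S}\ip vz$ for all $z\in S$.
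\end{defn}

For $c>0$, let $\Copt(c)$ be the supremum of $\|x^\star-x_0\|/\varepsilon$ over all $\varepsilon>0$, all $\|w\|\le\varepsilon$ and all minimizers of \eqref{eq:P} with $\lambda=c\varepsilon$. The main theorem of \cite{FPVDS} states that, given a non-saturated dual certificate $(\eta,\alpha)$ and restricted injectivity,
\begin{equation}\label{eq:old}
\Copt(c)\le C_1(2+c\|\eta\|)+C_2\,\frac{(2+c\|\eta\|)^2}{4c\,(1-\|\alpha_S\|_\Aa^*)} .
\end{equation}
The assumptions and the constants $C_1,C_2$ are recalled in Section~\ref{sec:det}. We ask how large $\Copt(c)$ really is.

\subsection{Contributions and relation to prior work}
It is now understood \emph{when} the error is linear in $\varepsilon$. The bound \eqref{eq:old} extends to general convex priors \cite{VPF}, and its assumptions amount to $x_0$ being a sharp minimizer \cite{FNT}. A necessary and sufficient condition for a local linear rate is given in \cite{NPV}, see also \cite{NPVV}. That condition does not give the size of the constant.

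Constants are usually compared on Gaussian operators. Exact recovery then undergoes a phase transition when $M$ crosses the statistical dimension $\delta_0$ of the descent cone \cite{CRPW,ALMT}. Write $M=\delta_0+\gamma N$. For noise independent of $\Phi$, the amplification is of order $\gamma^{-1/2}$ \cite{DMM,OTHprecise}. For arbitrary noise, the best bounds we know of are of order $\gamma^{-1}$, see \cite[Cor.~3.3]{CRPW}, \cite[Prop.~2]{OTH} and \cite{Tropp}. They rest on the minimum conic singular value
\[
\sigma=\inf\{\|\Phi h\|/\|h\| : h\ne0,\ R(x_0+h)\le R(x_0)\}.
\]
A proof that only compares the objective values at $x^\star$ and $x_0$ cannot give a constant below $1/\sigma$, as one sees by taking $w=\Phi h$.

We show that actual minimizers do better. Theorem~\ref{thm:det} improves \eqref{eq:old} for every $\Phi$ under the same assumptions. It shows that a small margin $1-\|\alpha_S\|_\Aa^*$ is offset when the set of certificates is also small. Theorems~\ref{thm:gen} and~\ref{thm:sharp}, our main results, quantify this effect for Gaussian $\Phi$ in the proportional regime:
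\begin{center}
\begin{tabular}{lcc}
prior & $1/\sigma$ and the constant in \eqref{eq:old} & $\Copt(c)$\\ \hline
any semi-norm & $\gtrsim\gamma^{-1}$ & $\lesssim\gamma^{-3/4}$\\
$\ell_1$ norm & $\gtrsim\gamma^{-1}$ & $\asymp\gamma^{-2/3}$\\
group-Lasso, nuclear norm, isotropic total variation & $\gtrsim\gamma^{-1}$ & $\asymp\gamma^{-1/2}$
\end{tabular}
\end{center}
Thus the worst noise costs only a constant factor more than random noise for the last three priors, and a factor $\gamma^{-1/6}$ more for the Lasso.

Several tools are borrowed. Theorem~\ref{thm:det}(i) is a global form of an argument in the proof of \cite[Thm.~3.3]{NPV}. We use Gordon's inequality \cite{Gordon} and its convex converse \cite{TOH}, which builds on work of Stojnic. Gaussian comparison after conditioning appears in \cite{CM,Celentano}. Here we condition on a point where the row space touches a cone. The integral geometry of touching subspaces was used for conic condition numbers in \cite{AB}.

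\section{Stability for arbitrary operators}\label{sec:det}
\subsection{Main assumptions}
The following two assumptions are those of \cite{FPVDS}.

\para{Assumption \SC{x}} There are $\eta\in\RR^M$ and $\alpha\in\partial\|\cdot\|_\Aa(L^*x)$ with $\Phi^*\eta=L\alpha$. Equivalently, $\partial R(x)$ meets $\Img\Phi^*$.

\para{Assumption (INJ)} $\ker\Phi\cap\ker L_S^*=\{0\}$.

\medskip
We always take $\eta\in\Img\Phi$, which can only decrease $\|\eta\|$. Under (INJ) there are $C_1,C_2$ such that
\begin{equation}\label{eq:inj}
\|h\|\le C_1\|\Phi h\|+C_2\|L_S^*h\|_\Aa\qquad\text{for all }h\in\RR^N .
\end{equation}
These are the constants in \eqref{eq:old}.

\subsection{The optimal constant}
Let $\kappa$ be the least number such that $\|x-x_0\|\le\kappa\|\Phi(x-x_0)\|$ for every $x$ satisfying \SC{x}, with $\kappa=\infty$ if there is none. Given $\eta$ as in \SC{x_0} and $t\ge0$, put
\[
\varrho(t)=\max\big\{\|\eta'-\eta\| :\ \eta'\in\Img\Phi,\ \Phi^*\eta'\in\partial R(0),\ \ip{\eta-\eta'}{\Phi x_0}\le t\|\eta'-\eta\|\big\}.
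\]
By compactness, $\varrho$ is bounded. As $t\downarrow0$, it decreases to the largest distance from $\eta$ to another certificate of $x_0$.

\begin{thm}\label{thm:det}
Assume \SC{x_0}. Let $x^\star$ be a minimizer of \eqref{eq:P} and put $t=\varepsilon+\lambda\|\eta\|$.
\begin{enumerate}[(i)]
\item We have $\|x^\star-x_0\|\le\kappa t$. No smaller constant is valid for all $\varepsilon,\lambda>0$ and $\|w\|\le\varepsilon$.
\item If $\|\alpha_S\|_\Aa^*<1$ and {\rm(INJ)} holds, then
\[
\|x^\star-x_0\|\le\Big(C_1+C_2\,\frac{\min\{\varrho(t),\,t/(4\lambda)\}}{1-\|\alpha_S\|_\Aa^*}\Big)\,t .
\]
\end{enumerate}
\end{thm}

For $\lambda=c\varepsilon$, the second term of the minimum already gives \eqref{eq:old} with $1+c\|\eta\|$ in place of $2+c\|\eta\|$. The first term removes the blow-up as $c\to0$.

A minimizer of $R$ under the constraint $\|y-\Phi x\|\le\varepsilon$ also satisfies \SC{x}, so its error is at most $2\kappa\varepsilon$. Our bounds on $\kappa$ therefore also apply to the program studied in \cite{CRPW,Tropp}.

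\section{Stability near the phase transition}
\subsection{Gaussian setting}
Throughout, $g$ is a standard Gaussian vector in $\RR^N$. The statistical dimension of a closed convex cone $\Cc$ is $\delta(\Cc)=\EE\|\Pi_\Cc g\|^2$, and the polar cone satisfies $\delta(\Cc^\circ)=N-\delta(\Cc)$. Put
\[
K=\partial R(x_0),\quad \Cc_0=\RR_+K,\quad \delta_0=\delta(\Cc_0^\circ),\quad \Lambda=\max_{\|x\|=1}R(x),\quad \gamma=\frac{M-\delta_0}{N}.
\]

\para{Assumption (G$_\beta$)} The entries of $\Phi$ are independent $\mathcal N(0,1/N)$, the vector $x_0$ is fixed, and
\[
\gamma>0,\qquad \beta N\le M\le(1-\beta)N,\qquad R(x_0)\ge\beta\Lambda\|x_0\|>0 .
\]
The last inequality says that the complexity of $x_0$ is proportional to $N$. For the $\ell_1$ norm it reads $\|x_0\|_1\ge\beta\sqrt N\|x_0\|$. The same ratio appears in \cite[Thm.~4.3]{ALMT}.

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $\beta$. An event is \emph{negligible} if its probability is at most $N^Ae^{-\gamma^2N/A}$ for some $A=A(\beta)$. Its complement then holds \emph{with high probability} (w.h.p.). The results are thus informative once $M-\delta_0$ exceeds a constant times $\sqrt{N\log N}$.

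\begin{defn}
Let $t_*$ minimize $\EE\dist^2(g,tK)$ over $t\ge0$. Put $\sP=\Pi_{t_*K}$ and $\sQ=\mathrm{Id}-\sP$, and let $J$ be the Jacobian of $\sP$ at $g$. The curvature of $R$ at $x_0$ is $\chi=N^{-1}\EE\tr(J-J^2)$.
\end{defn}
Almost surely $J$ exists, is symmetric and satisfies $0\preceq J\preceq\mathrm{Id}$. If $R$ is polyhedral, then $\chi=0$.

\subsection{Main results}
\subsubsection{General case}
The next theorem does not need decomposability.

\begin{thm}\label{thm:gen}
Let $R$ be a semi-norm, assume {\rm(G$_\beta$)} and fix $c>0$. With high probability, the following hold.
\begin{enumerate}[(i)]
\item \SC{x_0} holds with $\|\eta\|\lesssim\Lambda$, and $\kappa\lesssim\min\{\gamma^{-3/4},\chi^{-1}\gamma^{-1/2}\}$. Hence, for all $\varepsilon,\lambda>0$, all $\|w\|\le\varepsilon$ and all minimizers of \eqref{eq:P},
\[
\|x^\star-x_0\|\lesssim\min\{\gamma^{-3/4},\,\chi^{-1}\gamma^{-1/2}\}\,(\varepsilon+\lambda\Lambda).
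\]
\item $\Copt(c)\ge\gamma^{-1/2}/3$.
\item $1/\sigma\gtrsim\gamma^{-1}$. The right side of \eqref{eq:old} is at least $1/\sigma$ for every admissible $\eta$, $\alpha$ and $c$.
\end{enumerate}
\end{thm}
The order in (ii) is the one known for random noise. We include a short proof that covers every $c$.

\subsubsection{Case of the classical priors}
\begin{thm}\label{thm:sharp}
Assume {\rm(G$_\beta$)} and fix $c$ with $0<c\Lambda\le1/\beta$.
\begin{enumerate}[(i)]
\item Let $R$ be the group-Lasso norm with disjoint blocks of size at least two, the nuclear norm, or the isotropic total variation on a periodic grid of dimension $d$ with $2\le d\le1/\beta$. Then w.h.p.
\[
\Copt(c)\asymp\kappa\asymp\gamma^{-1/2}.
\]
\item Let $R$ be the $\ell_1$ norm. Then w.h.p.
\[
\Copt(c)\asymp\kappa\asymp\gamma^{-2/3}.
\]
\end{enumerate}
\end{thm}

\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:det}}
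Put $h=x^\star-x_0$ and $\eta'=\Pi_{\Img\Phi}(w-\Phi h)/\lambda$. Optimality means $\Phi^*\eta'\in\partial R(x^\star)$. By monotonicity, $D:=\ip{\eta'-\eta}{\Phi h}\ge0$. Moreover
\[
\lambda D=\ip{w-\lambda\eta}{\Phi h}-\|\Phi h\|^2\le t\|\Phi h\|-\|\Phi h\|^2 .
\]
Hence $\|\Phi h\|\le t$ and $D\le t^2/(4\lambda)$. Since \SC{x^\star} holds, $\|h\|\le\kappa t$. Conversely, if $\Phi^*\eta''\in\partial R(x)$, then $x$ minimizes \eqref{eq:P} for $w=\Phi(x-x_0)+\lambda\eta''$. Letting $\lambda\to0$ shows that $\kappa$ is optimal.

For (ii), write $D=\ip{\eta'-\eta}{\Phi x^\star}+\ip{\eta-\eta'}{\Phi x_0}$. The first term equals $R(x^\star)-\ip{\Phi^*\eta}{x^\star}\ge0$. Therefore $\ip{\eta-\eta'}{\Phi x_0}\le D\le t\|\eta'-\eta\|$. It follows that $\|\eta'-\eta\|\le\varrho(t)$ and $D\le t\varrho(t)$.

As in \cite[Lemma~2]{FPVDS}, choose $v\in B_S$ with $\ip v{L^*h}=\|L_S^*h\|_\Aa$. Since $e+v$ is a subgradient at $L^*x_0$,
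\begin{equation}\label{eq:breg}
R(x_0+h)-R(x_0)-\ip\eta{\Phi h}\ge\ip{v-\alpha_S}{L_S^*h}\ge(1-\|\alpha_S\|_\Aa^*)\|L_S^*h\|_\Aa .
\end{equation}
This holds for every $h$. For $h=x^\star-x_0$ the left side is at most $D$, and \eqref{eq:inj} gives (ii). \qed

\subsection{Proof of Theorem~\ref{thm:gen}}
From now on we rescale so that $\Lambda=\|x_0\|=1$. Then $\partial R(0)$ lies in the unit ball, and $\ip v{x_0}=R(x_0)\ge\beta$ on $K$. We may assume that $\gamma^2N$ exceeds any given constant, since otherwise the claims become empty after enlarging $A$. Put
\[
E=\Img\Phi^*,\qquad n=N-M,\qquad \nu(\Cc)=(\delta(\Cc)-n)/N .
\]
Then $\nu(\Cc_0)=\gamma$ and $\delta(\Cc^\circ)=M-\nu(\Cc)N$. We write $\hat u=u/\|u\|$.

Two standard facts are used freely. An $O(1)$-Lipschitz function of a standard Gaussian vector is w.h.p.\ within $\gamma\sqrt N/100$ of its mean. The singular values of $\Phi$ are w.h.p.\ $\asymp1$ and less than $3$, so that $\|\Phi h\|\asymp\|\Pi_Eh\|$.

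The key step is Lemma~\ref{lem:diam}, which shows that all approximate certificates point in nearly the same direction.

\para{Preparatory lemmata}
We use the following case of the Gaussian min-max theorem \cite[Thm.~II.1(i) and eq.~(21)]{TOH}. Let $B\in\RR^{m\times N}$, $\xi\in\RR^N$ and $\xi'\in\RR^m$ be independent and standard Gaussian. For $U$ compact and $b\in\RR^m$, put
\[
X=\min_{u\in U}\|Bu+b\|,\qquad X'=\min_{u\in U}\Big(\big\|\,\|u\|\xi'+b\,\big\|-\ip\xi u\Big)_+ .
\]
Then, for all $s$,
\begin{equation}\label{eq:gmt}
\PP(X<s)\le2\PP(X'\le s),\qquad\text{and}\qquad \PP(X>s)\le2\PP(X'\ge s)\ \text{ if $U$ is convex.}
\end{equation}

\begin{lem}[Random subspaces]\label{lem:sub}
Let $W$ be a uniformly random subspace of codimension $m$ in $\RR^N$, and let $\nu\ge\gamma/2$.
\begin{enumerate}[(a)]
\item If $\delta(\Cc)\le m-\nu N$, then w.h.p.\ $\dist(u,W)\ge\nu\|u\|/24$ for all $u\in\Cc$.
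\item Let $U$ be a compact subset of the unit ball. Up to a negligible term,
\[
\PP\big(\exists u\in U:\dist(u,W)\le\nu\big)\le2\,\PP\big(\exists u\in U:\ip\xi u\ge\sqrt m\|u\|-5\nu\sqrt N\big).
\]
The same holds with a subspace of $\RR^N$ as ambient space.
\end{enumerate}
\end{lem}
\begin{proof}
Take $W=\ker B$ and $b=0$ in \eqref{eq:gmt}. W.h.p.\ $\|B\|_{\rm op}<3\sqrt N$ and $\|\xi'\|\ge\sqrt m-\nu\sqrt N/8$, which gives (b). For (a), let $U$ be the set of unit vectors of $\Cc$. Since $\sqrt m-\sqrt{m-\nu N}\ge\nu\sqrt N/2$, w.h.p.\ $X'\ge\|\xi'\|-\|\Pi_\Cc\xi\|>\nu\sqrt N/8$.
\end{proof}

We next introduce a model of $\Phi$ in which one vector of $\Cc\cap E$ is explicit.

\begin{defn}[Planted law]
Let $\Cc\ne\RR^N$ be a polyhedral cone containing $K$, and let $\Dd=\Cc^\circ$. Put $v=\Pi_\Cc g$ and $h=\Pi_\Dd g$. Let $k$ be the dimension of the smallest face of $\Dd$ containing $h$, and discard the outcomes with $k\notin[1,M-1]$. Given $g$, the matrix $\sqrt N\Phi$ has independent rows:
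\begin{itemize}
\item row $1$ equals $v$;
\item rows $2,\dots,k$ are standard Gaussian in $h^\perp$;
\item rows $k+1,\dots,M$ are standard Gaussian in $\RR^N$.
\end{itemize}
The resulting law $\QQ$ of $(g,\Phi)$ has mass at most one.
\end{defn}

Under $\QQ$, rows $2,\dots,M$ of $\sqrt N\Phi$ form the matrix $G+b\hat h^*$. Given $g$, the matrix $G$ is standard Gaussian on $h^\perp$, and $b$ is independent of $G$, with $\|b\|^2$ chi-square with $M-k$ degrees of freedom.

The event that $h$ lies in the relative interior of a face $F$ is the product of cones $\{g\in\operatorname{ri}F+(\Cc\cap F^\perp)\}$. So, given $k$, $\|h\|^2$ is chi-square with $k$ degrees of freedom. Also $\|h\|^2$ concentrates around $\delta(\Dd)$. With $\nu=\nu(\Cc)$, we therefore have, outside a $\QQ$-negligible event,
\begin{equation}\label{eq:typ}
\|v\|=\sqrt n+O(\nu\sqrt N),\qquad \|h\|\le2\sqrt N,\qquad M-k=O(\nu N),\qquad\|b\|^2=O(\nu N).
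\end{equation}

\begin{lem}[Planting]\label{lem:plant}
Let $\mathcal B$ be an event that depends only on $\Phi^*\Phi$. If $\mathcal B$ is negligible under $\QQ$, then it is negligible under the Gaussian law $\PP$.
\end{lem}
\begin{proof}
Let $a_1,\dots,a_M$ be the rows of $\sqrt N\Phi$, and let $E_j=\operatorname{span}(a_1,\dots,a_j)$. For a face $F$ of $\Dd$ of dimension $k\in[1,M-1]$, let $\mathcal E_F$ be the event
\[
F\cap E_{k-1}^\perp\ne\{0\}\quad\text{and}\quad \Cc\cap F^\perp\cap E_{k+1}\ne\{0\}.
\]

\emph{Step 1: some $\mathcal E_F$ occurs w.h.p.} By Lemma~\ref{lem:sub}(a), w.h.p.\ $\Dd\cap E_{M-1}^\perp=\{0\}$. Let $j\in[0,M-2]$ be the last index with $\Dd\cap E_j^\perp\ne\{0\}$. The image of this cone under $x\mapsto(\ip{a_{j+1}}x,\ip{a_{j+2}}x)$ is a nonzero closed convex cone in $\RR^2$ that does not contain $(0,1)$. It thus has a nonzero boundary point, the image of some $h'$, with a nonzero outer normal $(p_1,p_2)$.

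Then $p_1a_{j+1}+p_2a_{j+2}\in(\Dd\cap E_j^\perp)^\circ=\Cc+E_j$. This yields a nonzero $v'\in\Cc\cap E_{j+2}$ orthogonal to $h'$, hence to the smallest face $F$ containing $h'$. There are finitely many faces and the $E_j$ are in general position. So, almost surely, the existence of $h'$ forces $\dim F\ge j+1$ and that of $v'$ forces $\dim F\le j+1$. Hence $\mathcal E_F$ occurs.

\emph{Step 2: change of variables.} The linear Blaschke--Petkantschin formula \cite[Thm.~7.2.1]{SW} has the following consequence. The unit null vector $u$ of an $m\times(m+1)$ standard Gaussian matrix, taken with a random sign, is uniform. Given $u$, the restriction of the matrix to $u^\perp$ has density proportional to $|\det|$ with respect to the standard Gaussian law.

Fix $F$, without conditioning on $\mathcal E_F$, and let $V=\operatorname{span}F$. Let $A_V$ be the $(k+1)\times k$ matrix with rows $\Pi_Va_1,\dots,\Pi_Va_{k+1}$. Let $q$ be its unit left null vector, with a random sign. Apply Gram--Schmidt to $q$ followed by the first $k$ coordinate vectors of $\RR^{k+1}$. Use the resulting orthonormal basis to rotate the first $k+1$ rows of $\sqrt N\Phi$. This leaves $\Phi^*\Phi$ unchanged.

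After the rotation, the components of the rows in $V^\perp$ are still standard Gaussian and independent of those in $V$. The first row $v$ lies in $V^\perp$, and the first $k$ rows span $E_{k-1}+\RR v$. The components in $V$ of rows $2,\dots,k+1$ form a square matrix $B$ with density proportional to $|\det B|$.

The first $k-1$ rows of $B$ have kernel $V\cap E_{k-1}^\perp$. Let $\hat h$ be a unit vector of this line, with a random sign, and let $B'$ be the restriction of these rows to $V\cap\hat h^\perp$. If $a$ denotes the new row $k+1$, then $|\det B|=|\det B'|\,|\ip a{\hat h}|$. By the formula above, $\hat h$ is uniform in $V$. Multiply it by an independent copy of $\|\Pi_Vg\|$ to obtain a vector $h$. Then $v+h$ is standard Gaussian in $\RR^N$. Given $v+h$, the rows follow the law listed in the definition of $\QQ$, reweighted by the density
\[
\Theta=\frac{(\det B')^2}{(k-1)!}\,\sqrt{\frac\pi2}\,|\ip a{\hat h}| .
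\]
An $m\times m$ standard Gaussian matrix has $\EE\det^4=m!\,(m+2)!/2$. So the second moment of $\Theta$ under the unweighted law is $\pi k(k+1)/4\le M^2$.

\emph{Step 3: summation.} On $\mathcal E_F$, with probability at least $1/4$ over the two signs, we have $h\in F$ and $v\in\Cc\cap F^\perp$. In that case $h$ and $v$ are the projections of $v+h$ onto $\Dd$ and $\Cc$, and almost surely $h\in\operatorname{ri}F$. Hence
\[
\sum_F\PP(\mathcal B\cap\mathcal E_F)\le4\sum_F\int_{\mathcal B\cap\{h\in\operatorname{ri}F\}}\Theta\,d\QQ\le4M\sqrt{\QQ(\mathcal B)} .\qedhere
\]
\end{proof}

\begin{lem}[Comparison of projections]\label{lem:proj}
We have $t_*\asymp\sqrt N$. For every closed convex cone $\Cc\supset K$, $\EE\|\Pi_\Cc g-\sP g\|^2\lesssim\nu(\Cc)N$.
\end{lem}
\begin{proof}
We have $\Pi_{\Cc_0}g\in t(g)K$, where $t(g)=\ip{\Pi_{\Cc_0}g}{x_0}/R(x_0)$ is $1/\beta$-Lipschitz. With $\bar t=\EE t(g)$, it follows that $\dist(g,\bar tK)\le\dist(g,\Cc_0)+|t(g)-\bar t|$. Hence $\EE\dist^2(g,t_*K)\le\delta_0+O(\sqrt N)$. Since $\sP g\in\Cc$,
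\[
\EE\|\Pi_\Cc g-\sP g\|^2\le\EE\|g-\sP g\|^2-\EE\|g-\Pi_\Cc g\|^2\le(\nu(\Cc)-\gamma)N+O(\sqrt N).
\]
This proves the second claim. The first follows by taking $\Cc=\Cc_0$, because $\beta t_*\le\|\sP g\|\le t_*$ and $\delta(\Cc_0)\asymp N$.
\end{proof}

Let $\xi$ be an independent copy of $g$, and put $g_\phi=\cos\phi\,g+\sin\phi\,\xi$. The next lemma is the source of the exponents in Theorem~\ref{thm:sharp}.

\begin{lem}[Angles]\label{lem:angle}
Let $\Cc\supset K$ be a closed convex cone, with $\Dd=\Cc^\circ$ and $\nu=\nu(\Cc)$. Suppose that $0<\phi\le\pi-\beta/2$ and
\begin{equation}\label{eq:omega}
\EE\|\Pi_\Cc(g_\phi+\Pi_\Dd g)\|^2\ge\delta(\Cc)-O(\nu N).
\end{equation}
Then $\chi\phi\lesssim\nu^{1/2}$. If $R$ is the $\ell_1$ norm, then $\phi\lesssim\nu^{1/3}$.
\end{lem}
\begin{proof}
Write $g'=g_\phi$. Let $(g,g')\mapsto(\tilde g,\tilde g')$ be a measure-preserving involution that exchanges some coordinates of $g$ and $g'$. Put $s^2=\EE\|g-\tilde g\|^2=\EE\|g'-\tilde g'\|^2$. We claim that, for $\theta\in[0,1]$,
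\begin{equation}\label{eq:swap}
\EE\ip{\sP\tilde g'-\sP g'}{\sQ g-\sQ\tilde g}\ge\theta s^2\quad\Longrightarrow\quad\theta s\lesssim\sqrt{\nu N}.
\end{equation}
Put $z=\Pi_\Dd g-\Pi_\Dd\tilde g$, so that $\EE\|z\|^2\le s^2$. The involution changes the sign of $z$. By Lemma~\ref{lem:proj}, and since all four maps $\Pi_\Cc,\Pi_\Dd,\sP,\sQ$ are $1$-Lipschitz,
\[
-2\EE\ip{\Pi_\Cc g'}z=\EE\ip{\Pi_\Cc\tilde g'-\Pi_\Cc g'}z\ge\theta s^2-O(s\sqrt{\nu N}).
\]
The point $\Pi_\Dd g'+\Pi_\Dd g-\frac\theta2z$ lies in $\Dd$. Therefore
\[
\|\Pi_\Cc(g'+\Pi_\Dd g)\|=\dist(g'+\Pi_\Dd g,\Dd)\le\|\Pi_\Cc g'+\tfrac\theta2z\| .
\]
So the left side of \eqref{eq:omega} is at most $\delta(\Cc)-(\theta s)^2/4+O(\theta s\sqrt{\nu N})$. This proves \eqref{eq:swap}.

First exchange all coordinates, so that $s^2=2(1-\cos\phi)N\asymp\phi^2N$. Gaussian integration by parts gives $\EE\ip{\sP g-\sP g'}{g-g'}=2(1-\cos\phi)\EE\tr J$. The Hermite expansion and the inequality $1-\cos^l\phi\le l(1-\cos\phi)$ give $\EE\|\sP g-\sP g'\|^2\le2(1-\cos\phi)\EE\tr J^2$. Subtracting, we see that \eqref{eq:swap} applies with $\theta=\chi$.

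Now let $R=\|\cdot\|_1/\sqrt N$. There are at least $\delta(\Cc_0)-1\gtrsim N$ coordinates outside $\supp x_0$. On these, $\sP$ clips to $[-l,l]$, where $l=t_*/\sqrt N\asymp1$. Exchange such a coordinate when one of $g_i,g_i'$ lies in $[l+\phi,l+2\phi]$ and the other lies in $[l-2\phi,l-\phi]$. The rule is symmetric and the pairs $(g_i,g_i')$ are independent and exchangeable, so this is a measure-preserving involution.

An exchanged coordinate contributes at least $\phi\min\{\phi,2l\}\gtrsim\phi^2$ to the inner product in \eqref{eq:swap}, and between $4\phi^2$ and $16\phi^2$ to $\|g-\tilde g\|^2$. The other coordinates contribute nothing. So we may take $\theta\gtrsim1$.

Finally, an exchange has probability $\gtrsim\phi$. Indeed, $g_i\in[l+\phi,l+2\phi]$ has probability $\gtrsim\phi$. It then suffices that $\xi_i$ falls in an interval of length $\phi/\sin\phi\ge1$ whose endpoints are $O(1)$. Hence $s^2\gtrsim\phi^3N$, and \eqref{eq:swap} gives $\phi^3\lesssim\nu$.
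\end{proof}

\begin{lem}[Approximate certificates]\label{lem:diam}
Let $\Cc\supset K$ be a closed convex cone on which $\ip u{x_0}\ge\beta\|u\|/2$. Put $\nu=\nu(\Cc)$ and
\[
Z(\Cc)=\{u\in\Cc:\|u\|=1,\ \dist(u,E)\le\nu\}.
\]
Then w.h.p.\ $\diam Z(\Cc)\lesssim\min\{\nu^{1/4},\nu^{1/2}/\chi\}$. If $R$ is the $\ell_1$ norm, then w.h.p.\ $\diam Z(\Cc)\lesssim\nu^{1/3}$.
\end{lem}
\begin{proof}
Approximate $\Cc$ from outside by a polyhedral cone, so that $\nu$ at most doubles and $\beta/2$ becomes $\beta/3$. This only enlarges $Z=Z(\Cc)$. We may thus assume that $\Cc$ is polyhedral.

\emph{Step 1: the bound $\nu^{1/4}$.} Put $\ell=\EE\ip{\Pi_\Cc\xi}{x_0}/\sqrt n$. W.h.p., every unit $u\in\Cc$ with $\ip\xi u\ge\sqrt n-O(\nu\sqrt N)$ satisfies
\[
\|\Pi_\Cc\xi-\sqrt n\,u\|^2\le\|\Pi_\Cc\xi\|^2+n-2\sqrt n\ip\xi u=O(\nu N),
\]
and hence $|\ip u{x_0}-\ell|\lesssim\sqrt\nu$. Apply Lemma~\ref{lem:sub}(b) to the unit vectors of $\Cc$ that exceed this bound by a factor two. We find that w.h.p.\ $|\ip u{x_0}-\ell|\lesssim\sqrt\nu$ for all unit $u\in\Cc$ with $\dist(u,E)\le3\nu/\beta$.

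Let $u_1,u_2\in Z$ and $z=(u_1+u_2)/2$. Since $\|z\|\ge\ip z{x_0}\ge\beta/3$, the last estimate applies to $u_1$, $u_2$ and $\hat z$. Thus $\ip z{x_0}(1/\|z\|-1)\lesssim\sqrt\nu$. As $1/\|z\|-1\ge\|u_1-u_2\|^2/8$, we get $\diam Z\lesssim\nu^{1/4}$.

\emph{Step 2: the planted row space.} By Lemma~\ref{lem:plant}, it suffices to prove the other two bounds under $\QQ$. Let $Y=\{v,h\}^\perp$, let $G_Y$ be the restriction of $G$ to $Y$, and let $W\subset Y$ be the row space of $G_Y$. Let $p\in W$ solve $G_Yp=b$. Then
\[
E=\RR v\oplus\{z+\ip pz\hat h:z\in W\},\qquad E^\perp=(Y\cap W^\perp)\oplus\RR(\hat h-p).
\]
The singular values of $G_Y$ are $\asymp\sqrt N$ w.h.p., so \eqref{eq:typ} gives $\|p\|\lesssim\sqrt\nu$.

Given $g$, the subspace $W$ is uniform of codimension $n-1$ in $Y$. Given $(g,W)$, the direction $\hat p$ is uniform in $W$. We may therefore write $\hat p=\Pi_W\zeta/\|\Pi_W\zeta\|$, with $\zeta$ standard Gaussian in $\RR^N$ and independent of $(g,W)$. W.h.p.\ $\|\Pi_W\zeta\|\asymp\|\zeta\|\asymp\sqrt N$ and $\|\Pi_{Y^\perp}\zeta\|\le\nu\sqrt N$.

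For a unit $u\in\Cc$, put $\psi(u)=-\ip u{\hat h}\ge0$. If $u\in Z$, then $\dist(u_Y,W)\le\nu$ and $|\ip u{\hat h-p}|\lesssim\nu$. Also $\ip{\Pi_W\zeta}u=\ip\zeta u+O(\nu\sqrt N)$. Hence, for a constant $H$, w.h.p.\ every $u\in Z$ satisfies
\begin{equation}\label{eq:psi}
\psi(u)\le H\big(\nu+\sqrt{\nu/N}\,|\ip\zeta u|\big).
\end{equation}

\emph{Step 3: the comparison problem.} Let $\xi$ be independent of $(g,\zeta)$. Let $u\in\Cc$ be a unit vector that satisfies \eqref{eq:psi} and
\begin{equation}\label{eq:aux}
\ip\xi{u_Y}\ge\sqrt{n-1}\,\|u_Y\|-5\nu\sqrt N .
\end{equation}
Let $\phi$ be its angle with $v$, and write $\psi=\psi(u)$. Since $\|u+\hat v\|\ge2\beta/3$, we have $\phi\le\pi-\beta/2$. We show that w.h.p.\ every such $\phi$ satisfies \eqref{eq:omega}.

We have $\ip gu=\|v\|\cos\phi-\|h\|\psi$ and $\|u_Y\|\ge\sin\phi-\psi$. W.h.p.\ $\|\Pi_{Y^\perp}\xi\|\le\nu\sqrt N$. So \eqref{eq:typ} and \eqref{eq:aux} give
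\begin{equation}\label{eq:gphi}
\ip{g_\phi}u\ge\sqrt n-O((\nu+\psi)\sqrt N).
\end{equation}
Concentration on a $\gamma$-net of the unit sphere of $\RR^3$, which has $O(N)$ points, shows that w.h.p.\ $\|\Pi_\Cc(a_1g+a_2\xi+a_3\zeta)\|\le\sqrt n+O(\nu\sqrt N)$ for all unit $a\in\RR^3$. Therefore
\[
\ip{g_\phi}u^2+\ip\zeta u^2\le n+O(\nu N).
\]
By \eqref{eq:gphi} and the inequality $x^2\ge2\sqrt n\,x-n$, this yields $\ip\zeta u^2\lesssim(\nu+\psi)N$. Then \eqref{eq:psi} gives $\psi\lesssim\nu+\sqrt{\nu(\nu+\psi)}$, so $\psi\lesssim\nu$. Using \eqref{eq:gphi} again,
\[
\|\Pi_\Cc(g_\phi+\Pi_\Dd g)\|\ge\ip{g_\phi+h}u\ge\sqrt n-O(\nu\sqrt N).
\]
The left side is a $2$-Lipschitz function of $(g,\xi)$. By a $\gamma$-net in $\phi$, it is w.h.p.\ within $O(\nu\sqrt N)$ of its mean for all $\phi$. Jensen's inequality now gives \eqref{eq:omega}.

\emph{Step 4: conclusion.} By Lemma~\ref{lem:angle}, w.h.p.\ all the vectors in Step~3 have $\phi\le\phi_0$. Here $\phi_0$ is a constant multiple of $\nu^{1/2}/\chi$, or of $\nu^{1/3}$ for the $\ell_1$ norm. Condition on $(g,\zeta)$. Apply Lemma~\ref{lem:sub}(b) in $Y$ to the projections $u_Y$ of the unit vectors of $\Cc$ that satisfy \eqref{eq:psi} and have $\phi\ge2\phi_0$. W.h.p.\ none of them is within distance $\nu$ of $W$. By Step~2, every $u\in Z$ then makes an angle less than $2\phi_0$ with $v$.
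\end{proof}

\para{Proof of the main result}
\emph{Part (i).} To treat all noise levels at once, we use the approximate subdifferentials
\[
K_\tau=\{u\in\partial R(0):\ip u{x_0}\ge R(x_0)-\tau\},\qquad\Cc_\tau=\RR_+K_\tau .
\]
On $[0,\beta/2]$ the sets $K_\tau$ increase and are Hausdorff continuous, so $\nu(\Cc_\tau)$ is continuous and nondecreasing. Choose $0=\tau_0<\dots<\tau_l=\beta/2$ with $l\lesssim\log N$, such that $\nu_j=\nu(\Cc_{\tau_j})$ satisfies $\nu_{j+1}\le2\nu_j$. W.h.p., the conclusion of Lemma~\ref{lem:diam} holds for every $\Cc_{\tau_j}$, and Lemma~\ref{lem:sub}(a) gives
\begin{equation}\label{eq:margin}
\|\Pi_Ef\|\ge\nu_j\|f\|/24\qquad\text{for all $j$ and all }f\in\Cc_{\tau_j}^\circ .
\end{equation}
Let $v\in E\cap\partial R(x)$. Put $h=x-x_0$ and $\tau=R(x_0)-\ip v{x_0}\ge0$. Then $v\in K_\tau$, and
\begin{equation}\label{eq:normal}
\ip uh\le R(x)-R(x_0)+\tau=\ip vh\qquad\text{for all }u\in K_\tau .
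\end{equation}
Also $|\ip vh|\le\|\Pi_Eh\|$.

\emph{Case $\tau_j\le\tau\le\tau_{j+1}$.} Put
\[
f=x-\frac{R(x)}{\ip v{x_0}}\,x_0=h-\frac{\ip vh}{\ip v{x_0}}\,x_0 .
\]
Then $f\in\Cc_\tau^\circ$, $f\perp v$ and $\|f-h\|\le(2/\beta)\|\Pi_Eh\|$. We may assume $f\ne0$. Let $\mu=\nu_j/24$.

The support function of $\Cc_{\tau_j}+\{z\in E:\|z\|\le1\}$ equals $\|\Pi_E\cdot\|$ on $\Cc_{\tau_j}^\circ$ and is infinite elsewhere. By \eqref{eq:margin}, this closed convex set contains $\mu\hat f$. So there is $z\in E$ with $\|z\|\le1$ and $\mu\hat f+z\in\Cc_{\tau_j}$.

The vector $u=\mu\hat f+z+3\hat v$ lies in $\Cc_\tau$, and $1\le\|u\|\le5$. Both $\hat u$ and $\hat v$ belong to $Z=Z(\Cc_{\tau_{j+1}})$. Hence $q=u-\|u\|\hat v$ has norm at most $5\diam Z$. Since $q-\mu\hat f\in E$,
\[
0\ge\ip{\hat f}u=\ip{\hat f}q=\mu+\ip{\Pi_E\hat f}{q-\mu\hat f}\ge\mu-\|\Pi_E\hat f\|\,(\mu+5\diam Z).
\]
Thus $\|f\|\le(1+5\diam Z/\mu)\|\Pi_Ef\|$, and so
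\begin{equation}\label{eq:key}
\|h\|\lesssim\Big(1+\frac{\diam Z(\Cc_{\tau_{j+1}})}{\nu_{j+1}}\Big)\|\Phi h\| .
\end{equation}

\emph{Case $\tau>\beta/2$.} By \eqref{eq:normal}, $h-(2/\beta)\|\Pi_Eh\|x_0\in\Cc_{\beta/2}^\circ$. So \eqref{eq:margin} gives $\|h\|\lesssim\|\Phi h\|$, provided that $\nu_l\gtrsim1$.

To prove this, let $s=\beta^2/4$ and let $u_1,u_2\in\Cc_0$ be unit vectors. Write $u_i=t_iv_i$ with $v_i\in K$ and $1\le t_i\le1/\beta$. Since $\partial R(0)$ is symmetric and convex, $(u_1-su_2)/(t_1+st_2)\in K_{2s/\beta}=K_{\beta/2}$. Moreover,
\[
\|u_1-su_2\|^2=(1+s)^2-s\|u_1+u_2\|^2\le(1+s)^2-4s\beta^2 .
\]
Take for $u_1,u_2$ the directions of $\Pi_{\Cc_0}g$ and $\Pi_{\Cc_0}(-g)$. Then $\ip g{u_1-su_2}=\|\Pi_{\Cc_0}g\|+s\|\Pi_{\Cc_0}(-g)\|$. By concentration,
\[
\sqrt{\delta(\Cc_{\beta/2})}\ge\big(1-4s\beta^2/(1+s)^2\big)^{-1/2}\sqrt{\delta(\Cc_0)}-O(1).
\]
As $\delta(\Cc_0)\ge n\ge\beta N$, we get $\nu_l\gtrsim1$.

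The two cases, Lemma~\ref{lem:diam} and $\nu_{j+1}\ge\gamma$ give the bound on $\kappa$. A semi-norm attains its minimum on $x_0+\ker\Phi$, at a point $x$ satisfying \SC{x}. Since $\kappa<\infty$, this point is $x_0$. Finally $\|\eta\|\lesssim\|\Phi^*\eta\|\le1$, and Theorem~\ref{thm:det}(i) gives the error bound.

\medskip
\emph{Part (ii).} Let $\Phi''$ consist of the last $\min\{M,\lceil2\gamma N\rceil\}$ rows of $\Phi$, and let $\Phi'$ consist of the others. By Lemma~\ref{lem:sub}(a), w.h.p.\ the row space of $\Phi'$ misses $K$. This is trivial if $\Phi'$ is empty. Fix such a $\Phi'$.

Let $\mathcal H_\lambda$ be the set of minimizers of $\frac12\|\Phi'h\|^2+\lambda R(x_0+h)$ that are orthogonal to $\ker\Phi'\cap\ker R$. These sets are nonempty and convex, and their graph is closed. Comparison with $h=0$ and $h=-x_0$ gives $R(x_0+h)\le R(x_0)$ and $\|\Phi'h\|\le\|\Phi'x_0\|$, so they are bounded uniformly in $\lambda$. They are also uniformly bounded away from $0$. Otherwise, subgradients in the row space of $\Phi'$ would accumulate at a point of $K$.

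Consider the $\lambda$ for which some $h\in\mathcal H_\lambda$ has $\lambda\le3c\sqrt\gamma\|h\|$, and those for which some $h\in\mathcal H_\lambda$ satisfies the reverse inequality. These two sets are closed and nonempty, and they cover $(0,\infty)$, so they meet. By convexity, $\lambda=3c\sqrt\gamma\|h\|$ for some $\lambda$ and some $h\in\mathcal H_\lambda$.

Put $\varepsilon=3\sqrt\gamma\|h\|$ and $w=(0,\Phi''h)$. Since $h$ depends only on $\Phi'$, w.h.p.\ $\|w\|\le\varepsilon$. The point $x_0+h$ fits the last measurements exactly, so it minimizes \eqref{eq:P} with $\lambda=c\varepsilon$. Its error is $\varepsilon/(3\sqrt\gamma)$.

\medskip
\emph{Part (iii).} Let $\mu=5\gamma/\beta^3$. If $\mu>1$, then $\sigma\le3\lesssim\gamma$. Otherwise put $B=\mathrm{Id}+\mu x_0x_0^*$. For unit $u\in\Cc_0$, we have $\|Bu\|^2\ge1+2\mu\beta^2$ and $\ip g{Bu}\le\|\Pi_{\Cc_0}g\|+|\ip g{x_0}|$. Hence
\[
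\delta(B\Cc_0)\le\frac{(\sqrt{n+\gamma N}+1)^2}{1+2\mu\beta^2}\le n-\gamma N .
\]
By Lemma~\ref{lem:sub}(a), w.h.p.\ $E$ misses $BK$. By separation, there is $h'\in\ker\Phi$ such that $h=Bh'$ has $\ip vh<0$ for all $v\in K$. So $R$ decreases from $x_0$ along $h$, and $\|\Phi h\|\le3\mu\|h'\|\le3\mu\|h\|$. Thus $\sigma\lesssim\gamma$.

Finally, \eqref{eq:inj} and \eqref{eq:breg} give $1/\sigma\le C_1+C_2\|\eta\|/(1-\|\alpha_S\|_\Aa^*)$. This is at most the right side of \eqref{eq:old}, because $(2+c\|\eta\|)^2\ge8c\|\eta\|$. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}
We keep the normalization $\Lambda=\|x_0\|=1$, so $c\le1/\beta$. By Theorems~\ref{thm:det}(i) and~\ref{thm:gen}(i), w.h.p.\ $\Copt(c)\lesssim\kappa$. Part (i) thus follows from Theorem~\ref{thm:gen} once we show that $\chi\gtrsim1$.

\para{Group-Lasso and nuclear norm}
Here $K=e+B_S$, with $\|e\|\ge\beta$. The set $B_S$ is a product of spectral norm balls of $p\times q$ matrices, with $p\ge\max\{q,2\}$. For the group-Lasso there is one factor per inactive block, with $q=1$. For the nuclear norm there is a single factor, with $pq\ge\delta(\Cc_0)-1$.

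The derivative of $\frac12\dist^2(g,tK)$ at $t_*$ is $-\ip{\sP g}{\sQ g}/t_*$, so $\EE\ip{\sP g}{\sQ g}=0$. The component in $T$ contributes $-t_*^2\|e\|^2$ to this mean. Writing $g_i$ for the component of $g$ in factor $i$, we get
\[
\sum_i\EE\ip{\sP g_i}{\sQ g_i}=t_*^2\|e\|^2\gtrsim N .
\]
On each factor, $\sP$ commutes with left rotations. So its Jacobian $J_i$ satisfies $J_iXg_i=X\sP g_i$ for every skew-symmetric $X$. Let $X$ range over the matrices $e_ae_b^*-e_be_a^*$ with $a<b\le p$, where the $e_a$ are coordinate vectors. Then $\sum_XX^*X=(p-1)\mathrm{Id}$, and $\sum_X\ip{Xg_i}z^2\le2\|g_i\|_{\rm op}^2\|z\|^2$ for all $z$. Hence
\[
(p-1)\ip{\sP g_i}{\sQ g_i}=\sum_X\ip{Xg_i}{(J_i-J_i^2)Xg_i}\le2\|g_i\|_{\rm op}^2\tr(J_i-J_i^2).
\]
We have $0\le\ip{\sP g_i}{\sQ g_i}\le\|g_i\|^2$, $\EE\|g_i\|^4\le3(pq)^2$ and $\EE\|g_i\|_{\rm op}^2\le5p$. By the Markov and Cauchy--Schwarz inequalities, the event $\|g_i\|_{\rm op}^2>Hp$ contributes at most $pq\sqrt{15/H}$ to $\EE\ip{\sP g_i}{\sQ g_i}$. For a large constant $H$, we conclude that
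\[
N\chi\ge\frac1{4H}\Big(t_*^2\|e\|^2-N\sqrt{15/H}\Big)\gtrsim N .
\]

\para{Isotropic total variation}
Let $\mathrm{TV}(x)=\sum_p\|\nabla_px\|$ on $(\mathbb Z/m\mathbb Z)^d$, where $\nabla_px=(x_{p+e_a}-x_p)_{a\le d}$ and $N=m^d$. Its Lipschitz constant is $\asymp\sqrt N$. So $t_*K=l\,\partial\mathrm{TV}(x_0)$ with $l\asymp1$, and $\|\sP g\|_\infty\le2dl$.

Let $\mathcal F=\{p:\nabla_px_0=0\}$. Since $\delta(\Cc_0)\le d|\mathcal F|+1$, we can pick $\gtrsim N$ points $p\in\mathcal F$ with disjoint patches $p+\{-2,\dots,2\}^d$. The support function $\Sigma$ of $t_*K$ is a linear form plus $l\sum_{q\in\mathcal F}\|\nabla_q\cdot\|$. By Moreau's identity, $h=\sQ g$ is characterized by $g-h\in\partial\Sigma(h)$.

Fix a patch and a large constant $H$. With probability $\gtrsim1$, we have $|g_{p+j}-H\sum_aj_a|\le1$ throughout the patch. On this event, every gradient of $h$ that involves the pixel $p+e_1$ equals $H(1,\dots,1)+O(1)$, with an error bound independent of $H$.

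Let $u$ be the indicator vector of this pixel, and let $f$ be the sum of the norm terms of $\Sigma$ that involve it. Then $f$ is smooth near $h$, and $\partial(\Sigma-f)$ is invariant under translation along $u$. Hence, for small $s$,
\[
\sQ\big(g+su+\nabla f(h+su)-\nabla f(h)\big)=h+su .
\]
Differentiating, $z=u+\nabla^2f(h)u$ satisfies $(\mathrm{Id}-J)z=u$. So $\ip z{(J-J^2)z}=\ip u{\nabla^2f(h)u}$. The term $q=p$ alone makes this $\gtrsim1$, because $\nabla_ph$ is nearly parallel to $(1,\dots,1)$ and $d\ge2$.

The vectors $z$ have norm $O(1)$ and are supported in their patches, so they are orthogonal. Summing over the patches and taking expectations gives $\chi\gtrsim1$.

\para{The $\ell_1$ norm}
The bound $\kappa\lesssim\gamma^{-2/3}$ follows from the proof of Theorem~\ref{thm:gen}(i), by inserting the last claim of Lemma~\ref{lem:diam} in \eqref{eq:key}. It remains to prove $\Copt(c)\gtrsim\gamma^{-2/3}$. By Theorem~\ref{thm:gen}(ii), we may assume that $\gamma$ is below a small constant. Since $\Copt(c)$ depends only on $\Phi^*\Phi$, Lemma~\ref{lem:plant} lets us work under the planted law for $\Cc_0$, with its vectors $v$ and $h$.

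Put $r=\gamma^{1/3}$, $\varepsilon=Hr^2$ and $\lambda=c\varepsilon$, where the constant $H$ is fixed below. Write $v=tv_0$ with $v_0\in K$, so that $t\asymp\sqrt N$ by \eqref{eq:typ}. Put $s=\lambda N/(t\|v\|)\lesssim H\gamma^{2/3}$. For small $\gamma$ we have $s\le\sqrt\gamma$, and the constants below do not depend on $H$.

Let $I=\supp x_0$ and $I_1=I\cup\supp h$. Since $v=\Pi_{tK}g$, for $i\notin I$ the entry $h_i$ is the soft thresholding of $g_i$ at level $t/\sqrt N$. The restriction of $v_0$ to $I_1$ belongs to $K$. It exposes a face of $\Cc_0^\circ$ that contains $h$ and consists of vectors supported in $I_1$. Thus $|I_1|\ge k\ge M-O(\gamma N)$. Define the compact convex set
\[
U=\big\{u:\ \|u\|\le1,\ \supp u\subset I_1,\ \ip u{\hat h}=0,\ \ip u{\hat v}=-s,\ (\hat h_i+u_i)\hat h_i\ge0\ \text{for all }i\notin I\big\}.
\]

\emph{It suffices to find $u\in U$ with $\|Gu+b\|\le\varepsilon\sqrt N$.} Indeed, let $f=\hat h+u$ and $\eta'=(\sqrt N/t,0,\dots,0)$. Then $\Phi^*\eta'=v_0\in\partial R(x_0+\theta f)$ for small $\theta>0$. By the choice of $s$,
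\[
w:=\Phi f+\lambda\eta'=(0,\,Gu+b)/\sqrt N .
\]
So $x_0+\theta f$ minimizes \eqref{eq:P} with noise $\theta w$, noise level $\theta\varepsilon$ and parameter $c\theta\varepsilon$. As $\|f\|\ge1$, we get $\Copt(c)\ge1/\varepsilon=\gamma^{-2/3}/H$.

By the convex case of \eqref{eq:gmt}, applied given $(g,b)$, we only need a good point of $U$ for the problem $X'$. Put $z_i=\xi_i/\sqrt N$ if $i\in I$ or $2r|\xi_i|\le\sqrt N|\hat h_i|$, and $z_i=0$ otherwise. Then $\supp z\subset I_1$. Given $g$, the $z_i$ are independent, symmetric and dominated by $|\xi_i|/\sqrt N$.

By \eqref{eq:typ}, a coordinate of $I_1$ is discarded only if $i\notin I$ and $0<|h_i|<4r|\xi_i|$. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ every interval of length $a$ contains at most $(a+\gamma)N$ of the numbers $|g_i|$. Hence
\[
\EE(\|z\|^2\mid g)\ge|I_1|/N-\EE\big[\xi_1^2(4r|\xi_1|+\gamma)\big]\ge M/N-O(r).
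\]
By Bernstein's inequality, w.h.p.\ $\|z\|^2\ge M/N-O(r)$ and $\|z\|\asymp1$. By sub-Gaussian tail bounds, w.h.p.\ the inner products of $z$ and of $\xi/\sqrt N$ with $x_0$, $\hat v$ and $\hat h$ are all $O(\gamma)$.

Now let $u=rz+a_1x_0+a_2\hat h$, where
\[
a_1=-\frac{s+r\ip z{\hat v}}{\ip{x_0}{\hat v}},\qquad a_2=-r\ip z{\hat h}-a_1\ip{x_0}{\hat h}.
\]
These choices enforce the two linear constraints of $U$. Both coefficients are $O(\sqrt\gamma)$, since $\ip{x_0}{\hat v}\ge\beta$. Outside $I$ we have $|rz_i|\le|\hat h_i|/2$. So $u\in U$ for small $\gamma$, and
\[
\|u\|^2=r^2\|z\|^2+O(\gamma),\qquad\ip\xi u/\sqrt N=r\|z\|^2+O(\gamma).
\]
W.h.p.\ $\|\xi'\|^2=M+O(\gamma N)$, and both $\|b\|^2$ and $\ip{\xi'}b$ are $O(\gamma N)$. Therefore
\begin{align*}
\frac{\big\|\,\|u\|\xi'+b\,\big\|-\ip\xi u}{\sqrt N}
&\le\sqrt{r^2\|z\|^2M/N+O(\gamma)}-r\|z\|^2+O(\gamma)\\
&\le r\|z\|\big(\sqrt{M/N}-\|z\|\big)+O(\gamma/r)\ \le\ O(r^2),
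\end{align*}
where we used $\gamma=r^3$. For a large constant $H$, we thus have $X'<\varepsilon\sqrt N$ w.h.p. By \eqref{eq:gmt}, w.h.p.\ $\min_U\|Gu+b\|\le\varepsilon\sqrt N$, as required. \qed

\section{Conclusion}
The stability constant of \eqref{eq:P} depends on the size of the set of dual certificates as well as on their margin. Near the Gaussian phase transition both shrink. The constant therefore grows more slowly than descent cone bounds allow, for every semi-norm, and we have found its exact order for four standard priors. These results concern the proportional regime (G$_\beta$), and we have not tracked their dependence on $\beta$. The largest exponent over all semi-norms lies between $2/3$ and $3/4$. Its value remains open, as does the case of non-Gaussian operators.

\begin{thebibliography}{99}
\bibitem{FPVDS} J. M. Fadili, G. Peyr\'e, S. Vaiter, C.-A. Deledalle and J. Salmon, ``Stable recovery with analysis decomposable priors,'' arXiv:1304.4407, 2013.
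\bibitem{CR} E. Cand\`es and B. Recht, ``Simple bounds for recovering low-complexity models,'' \emph{Math. Program.}, vol.~141, 2013.
\bibitem{VPF} S. Vaiter, G. Peyr\'e and J. M. Fadili, ``Low complexity regularization of linear inverse problems,'' arXiv:1407.1598, 2014.
\bibitem{FNT} J. Fadili, T. T. A. Nghia and T. T. T. Tran, ``Sharp, strong and unique minimizers for low complexity robust recovery,'' arXiv:2111.05444, 2021.
\bibitem{NPV} T. T. A. Nghia, H. N. Pham and N. V. Vo, ``Stable recovery of regularized linear inverse problems,'' arXiv:2412.11313, 2024.
\bibitem{NPVV} T. T. A. Nghia, H. N. Pham, N. V. Vo and K. V. H. Vu, ``Isolated calmness of regularized linear inverse problems,'' arXiv:2609.06238, 2026.
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, ``Living on the edge: phase transitions in convex programs with random data,'' \emph{Inf. Inference}, vol.~3, 2014.
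\bibitem{DMM} D. L. Donoho, A. Maleki and A. Montanari, ``The noise-sensitivity phase transition in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{OTHprecise} S. Oymak, C. Thrampoulidis and B. Hassibi, ``The squared-error of generalized LASSO: a precise analysis,'' arXiv:1311.0830, 2013.
\bibitem{OTH} S. Oymak, C. Thrampoulidis and B. Hassibi, ``Simple bounds for noisy linear inverse problems with exact side information,'' arXiv:1312.0641, 2013.
\bibitem{Tropp} J. A. Tropp, ``Convex recovery of a structured signal from independent random linear measurements,'' arXiv:1405.1102, 2014.
\bibitem{Gordon} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\RR^n$,'' in \emph{Geometric Aspects of Functional Analysis}, Springer, 1988.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi, ``The Gaussian min-max theorem in the presence of convexity,'' arXiv:1408.4837, 2014. See also ``Regularized linear regression: a precise analysis of the estimation error,'' \emph{Proc. COLT}, 2015.
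\bibitem{CM} M. Celentano and A. Montanari, ``CAD: debiasing the Lasso with inaccurate covariate model,'' arXiv:2107.14172, 2021.
\bibitem{Celentano} M. Celentano, ``Sudakov--Fernique post-AMP, and a new proof of the local convexity of the TAP free energy,'' arXiv:2208.09550, 2022.
\bibitem{AB} D. Amelunxen and P. B\"urgisser, ``Probabilistic analysis of the Grassmann condition number,'' \emph{Found. Comput. Math.}, vol.~15, 2015.
\bibitem{SW} R. Schneider and W. Weil, \emph{Stochastic and Integral Geometry}, Springer, 2008.
\end{thebibliography}
\end{document}
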